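# Exact Rank Tests Cannot Detect an Edge in Transelliptical Graphical Models of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which rank statistics have mean zero throughout a transelliptical graphical model with a connected graph. In every dimension and for every sample size, they are those that have mean zero under all radially symmetric copulas with exchangeable bivariate margins. In particular, the answer does not depend on the graph. Hence, with three or more variables, a rank test whose rejection probability is exactly α whenever a given edge is absent has power exactly α against every transelliptical alternative. We also show that Kendall's tau has minimum variance, up to O(n⁻²), among unbiased rank estimators based on the two variables concerned. The proof writes rank probabilities as iterated integrals and recovers the statistic from their integrands.

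## 1 Introduction

We study finite-sample inference in the transelliptical graphical models of Liu, Han and Zhang [14]. In these models a random vector becomes elliptical after unknown monotone transformations of its coordinates. The graph records the nonzero entries of Θ = Σ⁻¹, where Σ is the latent correlation matrix. The transformations and the radial variable are nuisance parameters.

For Gaussian data, an edge can be tested exactly through the sample partial correlation, and [6] base graph selection on such tests. For transelliptical data, ranks remove the transformations. The identity Σ_jk = sin(πτ_jk/2) of [12] then removes the radial variable from the mean of Kendall's tau, and [14] use it to estimate the graph. By [11], Spearman's rho has no such invariance. Asymptotically valid edge tests are given by [9] for the nonparanormal family and by [3] for the transelliptical family.

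The invariance of Kendall's tau holds exactly, so counting concordances in disjoint pairs of observations gives an exact binomial test of Σ_jk = 0. We ask whether the graph can be reached in the same way. *Does any rank statistic give a nontrivial exact test of Θ_jk = 0?*

For d ≥ 3 the answer is no. We prove more generally that a connected graphical model imposes no linear constraint on the distribution of the ranks beyond two reflection symmetries (Theorem 5.1). Sections 2 and 3 attach a tensor, the symbol, to a rank statistic. Section 4 shows that the symbol loses nothing except these symmetries. Section 5 gives the theorem and its consequences.

## 2 Background on Transelliptical Distributions and Ranks

**Definition 2.1 (transelliptical graphical model [14]).** A vector X ∈ ℝᵈ is transelliptical if (f₁(X₁), …, f_d(X_d)) has the law of ξΣ^{1/2}U for some strictly increasing f_j. Here Σ is a positive definite correlation matrix, U is uniform on the unit sphere, and ξ > 0 is independent of U with Eξ² < ∞. The model 𝒫(G) consists of those laws for which Σ⁻¹ vanishes at the non-edges of G.

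**Definition 2.2 (symmetric law).** A law with continuous margins is *symmetric* if its copula is invariant under u ↦ 1 − u and all bivariate margins of the copula are exchangeable.

Every transelliptical law is symmetric. A *rank statistic* is a real function of the d coordinatewise orderings of i.i.d. observations X¹, …, Xⁿ. A randomized rank test is a rank statistic with values in [0,1].

We call observations *points* and coordinates *colors*. An arc i → j of color c stands for s_ij = sign(Xⁱ_c − Xʲ_c). A *monomial* is a product over a set E of arcs that forms a forest in each color, and its degree is |E|. Monomials span all rank statistics, because s_ij² = 1 and ∏(1 + s_ij) = 0 around any directed cycle of one color. Within a color,

s_ji = −s_ij,  s_ij s_jk + s_jk s_ki + s_ki s_ij = −1.  (1)

A *state* Π gives a partition of the points into *blocks* for each color. The state of a monomial has the vertex sets of its trees as blocks. We use the following terms.

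- A block is *large* if it has at least two points. A color *ties* two points if one of its blocks contains both, and is *present* if it ties some pair.
- The degree of Π is Σ_B(|B| − 1). Its *components* are the classes of points linked by ties, ignoring isolated points.
- If one color is present, a *recoloring* changes that color. If two are present, it exchanges them. Other states have no nontrivial recoloring.
- A state is *doubled* if its only large blocks are two copies of the same set.

Let L(u) be spanned by the oriented spanning trees on a set u, modulo (1) with −1 replaced by 0 in the three-term relation. Put L(Π) = ⊗_B L(B). These spaces are classical [2, 17, 18].

A *split* u = A ⊔ B defines a map ∂: L(u) → L(A) ⊗ L(B). If a tree has exactly one arc between A and B, then ∂ deletes it, with sign + when it points from A to B and − otherwise. Other trees map to zero. This respects the three-term relation. If the split separates one of i, j, k from the other two, one term vanishes and the other two cancel. Otherwise the three terms are treated alike.

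**Lemma 2.1.** Let 0 ≠ γ ∈ L(Π), and let u be a large block.

(i) For each *root* r ∈ u, some point p ≠ r can be *peeled*: the split (u∖p) ⊔ {p} has ∂γ ≠ 0.

(ii) Any two points a, b ∈ u are separated by a split with ∂γ ≠ 0.

*Proof.* The three-term relation lowers the valence of r until r is a leaf. Repeating this at its neighbor shows that Hamiltonian paths starting at r span L(u). Apart from r, only the last point of such a path can be peeled. Successive peels therefore distinguish the paths, so they form a basis, and (i) follows.

For (ii), expand γ in paths starting at a, and take a path that occurs in which b comes as late as possible. Let A be the set of points preceding b. Every occurring path that survives the split A ⊔ (u∖A) visits b immediately after A. These paths map to distinct basis elements. ∎

Below, every split applied to γ is chosen to keep it nonzero.

## 3 The Symbol of a Rank Statistic

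### 3.1 Iterated Integrals

Fix a tree T on the colors. The words "between" and "nearest" refer to T. Let Θ range over positive definite matrices whose off-diagonal support lies in T, with free diagonal. Let the points be independent with Xⁱ ~ N(0, Θ⁻¹/μ_i), where μ_i > 0, and let m_E(μ,Θ) be the mean of the monomial E. It vanishes if a component has odd degree. Plackett's identity [15] gives

dm_E = Σ_q m_{E∖q | q} dθ_q,  θ_q = (2/π) arcsin r_q.  (2)

Here q runs over pairs of arcs, and r_q is the correlation of the two corresponding differences. The notation "| q" means conditioning both differences to vanish.

The same formula holds after conditioning. We call the forms dθ_{q|E′} *letters* and write Ω for their real span. For |E| = 2ℓ, the *symbol* is

σ(E) = Σ dθ_{q₁} ⊗ dθ_{q₂|q₁} ⊗ ⋯ ⊗ dθ_{q_ℓ|q₁…q_{ℓ−1}} ∈ Ω^{⊗ℓ},

where the sum is over ordered partitions of E into pairs.

**Lemma 3.1.** If Σ_{|E|≤2ℓ} c_E m_E ≡ 0 with constant coefficients, then Σ_{|E|=2ℓ} c_E σ(E) = 0.

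*Proof.* Choose finitely many parameter values on which no nonconstant combination of the functions θ is constant. Take a polynomial path in the parameter domain that passes sufficiently close to them. A basis of Ω restricts to independent forms u_j(t)dt on this path.

Each of these is a combination of forms d log(√(1−r²) + ir), with r algebraic in t. It therefore has only simple poles on the compact Riemann surface of a suitable algebraic function field F. The differential of a nonconstant element of F has a multiple pole. So no nontrivial constant combination of the u_j is a derivative in F.

Theorem 1 of [5] states that, under this condition, the iterated integrals of the u_j, including the empty one, are linearly independent over F. By (2), m_E is the iterated integral of σ(E) plus a constant combination of shorter iterated integrals. ∎

Consequently, σ is well defined on L(Π) and vanishes if a component has odd degree. It is unchanged by recoloring a component, or by moving a two-point component to unused points.

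### 3.2 Characters

Condition all coordinates tied by Π to be equal. The block values are then Gaussian with precision matrix (Θ_{cc′} μ(B∩B′)), where c and c′ are the colors of B and B′, and μ(B) = Σ_{i∈B} μ_i. Let Δ_Π be its determinant.

A *step* Π′ → Π consists of two merges of blocks. It is a *triple step* if it joins three blocks of one color. Each term of σ follows a *chain* of steps from the state without ties.

The two differences merged in a step have covariance determinant Δ_Π/Δ_{Π′}. Differentiating the arcsine shows that the letter is a rational form divided by the square root of this ratio. The *character* of the step is this ratio modulo squares in ℝ(μ,Θ). Square roots from distinct classes are linearly independent over this field. Hence σ splits into parts σ_χ indexed by *words* χ of characters. We write ≡ for equality modulo squares.

The *outline* of a step is the sum modulo 2, over its two merges, of the families of uncolored sets {A, B, A∪B}. Given an ordering of the points, let S_i be the set of colors that tie i to an earlier point. The *pivot* of a merge is the later of the first points of its two blocks. Put

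V(c|S) = det Θ_{T∖(S∪c)} / det Θ_{T∖S}.

**Lemma 3.2.** (i) The character of a step determines its outline. It also determines its two colors c, c′ as a multiset modulo 2.

(ii) For any ordering, the class of Δ_Π determines the class of ∏_i det Θ_{T∖S_i}, and likewise for ratios. In particular, if the two pivots differ, the character determines the class of V(c|S)V(c′|S′). Here S and S′ are the color sets of the pivots before the step.

*Proof.* Nonzero specializations and leading coefficients of squares are squares. For diagonal Θ, Δ_Π is the product of Θ_cc μ(B) over all blocks, which gives (i).

For (ii), give the i-th point weight ε^{2i}. Divide the row and column of each block by the square root of the weight of its first point. As ε → 0, the matrix tends to ⊕_i Θ_{T∖S_i}. A merge adds its color to the set of its pivot. ∎

Any two of A, B, A∪B determine the third and cover the union. So the outline is empty only if the two merges involve the same sets, and we then call them *parallel*. Otherwise the outline has four or six sets, and these cover exactly the merged points. Six sets determine both merges. Four sets leave at most three possibilities, one for each way of pairing them. A step with the character of a triple step is a triple step on the same three sets.

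For a subtree C, the polynomial det Θ_C is irreducible. Indeed, it is monic and multilinear in the diagonal entries, so a factorization would divide these entries into two groups. It would then induce a factorization of Θ_cc Θ_{c′c′} − Θ_{cc′}² for an edge joining the groups.

We can therefore record the classes in Lemma 3.2(ii) as sets of subtrees. Let C(c,S) be the component of T∖S containing c. The class of V(c|S) consists of C = C(c,S) and the components of C∖c.

**Lemma 3.3.** (i) Fix disjoint sets S, S′, not both empty. For c ∉ S∪S′, the class of V(c|S)V(c|S′) determines c.

(ii) Let c ≠ x lie outside S. The class of V(c|S)V(c|S∪x) is trivial if x ∉ C(c,S). Otherwise it is nontrivial and determines {c,x}, even if S is unknown.

*Proof.* (i) Say that an element of S∪S′ nearest to c lies in S′. The members of the class that meet S′ are C = C(c,S) and at least one component of C∖c. Such a component has c as its only neighbor in C.

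(ii) The first assertion is clear. Suppose that x ∈ C = C(c,S). The class consists of C, the component of C∖c containing x, the component of C∖x containing c, and the intersection of these two if it is nonempty. The two components have c and x, respectively, as their only neighbors in C. ∎

Call two blocks *adjacent* if they intersect and their colors are neighbors in T. The next lemma provides nonzero terms of the symbol.

**Lemma 3.4.** Let two splits take γ ∈ L(Π) to γ′ ∈ L(Π′). Consider the part of σ(γ) that comes from chains through Π′.

(i) For a triple step, it equals σ(γ′)⊗ω + σ(γ″)⊗ω′ for some γ″ ∈ L(Π′) and linearly independent ω, ω′.

(ii) Otherwise, with splits A ⊔ B and A′ ⊔ B′, it equals σ(γ′)⊗ω. Suppose that there are *pins* a ∈ A and a′ ∈ A′, possibly equal, such that B and B′ are joined by a path of adjacent blocks of Π′ containing neither pin. Then ω ≠ 0.

*Proof.* (i) Call the three blocks 1, 2, 3. Orient the two deleted arcs cyclically, and sort the trees by the block that meets both arcs. The contribution is proportional to Σ_j σ(γ_j)⊗dα_j, where the α_j are the angles of the triangle formed in L² by the three block values. Up to sign, γ′ is a difference of two of the γ_j. The only relation among the dα_j is that they sum to zero, as one sees by varying μ at diagonal Θ.

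(ii) The formula follows from the definitions. At diagonal Θ the two differences are uncorrelated. Now take Θ negative on the edges of T, and let the weights of the pins tend to infinity. Blocks containing a pin are forced to zero. The covariance tends to the (B,B′) entry of the inverse of the remaining precision matrix. This matrix is positive definite with nonpositive off-diagonal entries, so the path makes that entry positive. ∎

## 4 Injectivity of the Symbol

We treat components according to their number of points. All degrees in this section are even.

### 4.1 Two Points

A two-point component is described by its set S of colors. Write z_S for it, with all arcs oriented alike, and put z_∅ = 1 and deg z_S = |S|.

**Lemma 4.1.** The symbol is injective on the polynomial ring ℝ[z].

*Proof.* Let P be homogeneous of least positive degree with σ(P) = 0. The letter for a pair q ⊂ S given S∖q is nonzero exactly when q lies in one component C of T∖(S∖q). It depends only on (C,q), and its character determines (C,q).

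Define the derivation D_{C,q} that sends z_S to z_{S∖q} for the sets S giving rise to (C,q), and sends other variables to zero. Removing the last letter from σ(P) and using minimality shows that all these derivations annihilate P.

Let S be maximal among the sets whose variables occur in P. Choose S = S_ℓ ⊃ ⋯ ⊃ S₀ = ∅ by repeatedly removing a pair q_j with no remaining element between its two members. Let D_j be the corresponding derivations, and put M₁ = D₁ and M_j = [D_j, M_{j−1}].

Then M_j z_{S′} is a multiple of z_{S′∖S_j}, and is zero unless S′ ⊇ S_j. For j ≥ 2 we have D_j z_{q_j} = 0, because the subtree belonging to D_j is not T. Hence M_j z_{S_j} = −M_{j−1} z_{S_{j−1}} = ±1. This gives 0 = M_ℓ P = ±∂P/∂z_S, a contradiction. ∎

### 4.2 Double Cuts and Three Points

From now on Π has a single component K, and 0 ≠ γ ∈ L(Π).

A word is *confined to K* if two conditions hold. Every step with one of its characters merges only blocks that meet K, and every chain with this word ends in a state whose only component is K.

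The *twins* of Π are Π, its recolorings and, in one case, its *mirror image*. That case is |K| = 3 with exactly two tied pairs {a,b} and {b,k}, and the mirror image exchanges a and k.

A *double cut* consists of nonparallel splits of two blocks u and v, with |u| ≥ 3, that leave all of K connected. Both splits must separate a pair a, b that is tied by no color between those of u and v. Its letter is nonzero by Lemma 3.4(ii), with both pins at a.

**Lemma 4.2.** Suppose that γ has no double cut.

(i) No two blocks share three points.

(ii) If a, b lie in a block u with |u| ≥ 3 and in another block v, then no third block contains both. After any split of u that separates them and keeps γ nonzero, every link from a to b uses v.

*Proof.* (i) Let u and u′ share three points. Let v be a block of nearest color, other than u, containing at least two of them. If it contains only two, separate those two in u and in v. The block u′ keeps K connected, so this is a double cut.

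If v contains all three, split u so that one of them, a, is separated from the other two. Then separate those two in v. Each split preserves connectivity, and both splits separate a from one of the other points. This is again a double cut.

(ii) Take v of nearest color. If a and b remained linked without v, separating them in v would complete a double cut. The splits are not parallel, by (i). ∎

**Lemma 4.3.** Let |K| = 3.

(i) Suppose that Π has only one large block, or has no three-point block. Then there is a word χ confined to K with σ_χ(γ) ≠ 0, such that every chain with this word ends in a twin of Π.

(ii) Let g ≠ 0 lie in the sum of the spaces L(Π) over states with component K, and be invariant under relabeling K. Then σ_χ(g) ≠ 0 for some word χ confined to K.

*Proof.* (i) For one large block, use Lemma 3.4(i). Otherwise each present color ties one pair, which we call its *direction*, and at least two directions occur. Call present colors *consecutive* if no present color lies between them. We remove colors in pairs, keeping at least two directions, until two colors remain.

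If every occurring direction has at least two colors, remove two consecutive colors with different directions. Otherwise let c₀ be alone in its direction. Remove a color c₁ consecutive to c₀, together with a color c₂ that is consecutive to c₁ when c₀ is ignored.

Each letter, including that of the last two colors, is nonzero by Lemma 3.4(ii). For different directions, pin their two outer points. For equal directions, pin the point not tied by c₀.

A step with one of these characters merges only blocks meeting K. This follows from the outline unless the merges are parallel. In that case, say that c₁ and c₂ tie {a,b} and that c₀ ties {b,k}. The orders (a,b,k) and (a,k,b) give different classes in Lemma 3.2(ii), since only the first has a subtree containing c₀. For parallel merges involving a block disjoint from K, the class does not depend on the order within K when K is placed first.

The word uses each present color once. Thus any chain with this word ends in a state on K with the same colors and one direction for each, and that state determines the chain.

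For an order with a point o last, the product of the characters determines the class of det Θ_{T∖R} det Θ_{T∖R′}. Here R is the set of colors whose direction avoids o, and R′ is the set of the other present colors. Two consecutive colors lie in a common member of this class exactly when both lie in R or both lie in R′. So the word determines the formal sum, modulo 2, of the directions of any two consecutive colors. This determines the state up to mirror image, which proves (i).

(ii) Choose a nonzero part γ ∈ L(Π) of g. The state Π has more than one large block, because L(K) has no nonzero invariants. Apply double cuts for as long as possible.

If a three-point block remains, Lemma 4.2 and parity leave exactly two other large blocks, {a,b} and {b,k}. Moreover, the split {b} ⊔ {a,k} annihilates the remaining element, so its factor in L(K) is a multiple of the path a, b, k. Remove that block by a triple step, whose letter is then a nonzero multiple of dα_b. In either case, finish with the chain from (i).

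Any chain with the resulting word begins with our chain or with its mirror image. The color of the triple step, if there is one, is determined by Lemma 3.3(i), using an order with b last.

Each merge on K involves exactly one two-point set, which we again call its direction. In a double cut, the character determines the two colors and the sum of their directions. One of these directions is already fixed by the preceding state. Hence the whole chain is ours or its mirror image, and the latter is possible only if every direction is {a,b} or {b,k}.

In that case all letters involve only coordinates of Xᵃ − Xᵇ and Xᵏ − Xᵇ. They depend on μ only through the correlation of these two vectors, which is symmetric in μ_a and μ_k. Since g is invariant, the two chains make equal, nonzero contributions. ∎

### 4.3 Four or More Points

**Proposition 4.1.** Let |K| ≥ 4. If Π is doubled, assume that γ is invariant under recoloring. Then there is a word χ confined to K with σ_χ(γ) ≠ 0, such that every chain with this word ends in Π or in a recoloring of Π.

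*Proof.* We use induction on the degree. We choose two splits e and f, of colors c and c′, leading to a state Π′. We then show that the character identifies this step.

**Step 1: choosing the splits.** Use a double cut if there is one. Otherwise, call a split *safe* if the large blocks still form one component afterwards.

The following *walk* finds a safe peel. Start from a large block w₁ with root r₁, and choose p₁ by Lemma 2.1(i). If peeling p₁ is unsafe, it would cut off a component Y₁ that meets w₁ only in p₁. In that case leave w₁ intact. Move to another large block w₂ ∋ p₁ of nearest color, with root r₂ = p₁, and repeat. The sets Y_j strictly decrease, so the walk ends with a safe peel of some p_i from w_i.

We first make a safe split e of a block u into A ∋ a and B ∋ b. The first applicable rule below chooses it.

- **(A)** A block u with |u| ≥ 3 shares two points a, b with another block v. Separate them, naming the parts so that B is large. Put w₁ = B and r₁ = b.
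- **(B)** A pair {a,b} is a block in several colors. Choose a copy u and a large block w₁ ≠ {a,b} meeting it, say in b, with colors as near as possible. Split u and put r₁ = b.
- **(C)** Any two blocks share at most one point. Let e be any safe peel, of a from u. If B is large, put w₁ = B. Otherwise, name the two points so that b still lies in a large block, and let w₁ be such a block of nearest color. If a is now isolated, put r₁ = b. If not, let r₁ be a point of w₁ linked to a without using w₁. When w₁ = B, take b = r₁.

Then f is the peel found by the walk from (w₁, r₁). In every case a lies in neither w₁ nor Y₁.

If f splits B, we have a triple step. Otherwise the letter is nonzero by Lemma 3.4(ii). Pin a and p_i, using r₁ in place of p_i if i = 1 and p₁ = b. The required path follows the walk through the intervening singleton blocks.

**Step 2: the lower state.** After a double cut, Π′ still has component K and is not doubled.

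Otherwise Π′ has one component with at least three points. Indeed, rules (A) and (B) isolate at most one point, and under (C) a two-point component would have odd degree. By Lemma 4.2(i), Π′ is not doubled.

Suppose that this component has three points and degree at least four. This cannot happen under (C), so K = {a,b,k,l} and f isolates l. We claim that Π′ ties a to b, has no three-point block, and does not contain the color c.

Under (B) this is immediate. Under (A), Lemma 4.2(ii) shows that blocks of Π′ other than v tie at most one pair, either {a,k} or {b,k}. If that pair lay in u or v, it would lie in at most two blocks, and the degree would be at most three. Hence k lies in neither u nor v, which proves the claim.

So the induction hypothesis or Lemma 4.3(i) gives a word χ′ for the nonzero element γ′ ∈ L(Π′).

**Step 3: identifying the step.** Consider a *rival* step that starts from a twin of Π′ and has the same character as ours. We show that it is our step, up to a recoloring of the whole of Π. By Lemma 3.2(i), its colors satisfy

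{c̃, c̃′} = {c, c′} modulo 2.  (3)

*Double cuts.* Let π and π′ be the partitions of Π′ in colors c and c′. Suppose first that the twin has these two partitions in these two colors, possibly exchanged. The rival then makes one merge in each.

If u = v as sets, the outline confines both merges to u, so they are ours. Otherwise u lies in the outline and is a block of neither partition, so one rival merge has union u. That merge joins a to b, so it is one of ours, and the outline determines the other.

The only remaining possibility is that Π′ has two colors, c and y ≠ c′, and the twin exchanges them. Then v = {a,b}, and the rival makes one merge in the y-partition of Π′ and one merge of two single points. A large part B ∋ b of u is not a y-block, so these merges differ from ours. The outline therefore has four sets, namely {b}, {a,b}, B and u. The only other valid pairing merges B∖b once with {b} and once with {a,b}. Then |u| = 3 and u is a union of blocks in both colors of Π′. This contradicts |K| ≥ 4.

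We may now assume that rule (A), (B) or (C) was used.

*The rival merges the same sets.* This is clear for a triple step or an outline of six sets. In the remaining case B = {b}, and f has parts {b} and W. The only other valid pairing merges {a} with W∪b, and {a,b} with W. This needs b to lie in large blocks of both colors c and c′, which fails in every twin of Π′.

From here on, c̃ and c̃′ are the rival's colors for e and f respectively.

*Mirror images.* In degree two a mirror image is a recoloring, so consider the situation of Step 2. Rename a and b, if necessary, so that the tied pairs are {a,b} and {b,k}.

In the order (a,k,b,l), the pivots are b and l. Their color sets are the set of all present colors and ∅, in both twins. Lemma 3.3(i) and (3) give c̃ = c. The order (a,b,k,l) then gives C(c,S) = C(c,S̃), where S and S̃ are the color sets of the two tied pairs. This is impossible, because these sets are disjoint and nonempty.

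The twin is therefore κΠ′ for a recoloring κ, possibly the identity. It suffices to find a step color c₁, with rival color c̃₁, and a color x present in Π′ such that

{c₁, x} = {c̃₁, κx}.  (4)

Indeed, if κx = x, then (3) shows that the rival is our step. Otherwise κx = c₁ and c̃₁ = x. Then (3) shows that only x and c₁ occur, and the rival exchanges them throughout.

*The case b ∉ w_i.* Here i ≥ 2. Let x be the color of w_{i−1}, and let S be the set of colors of Π′ tying r_i to p_i. Begin an ordering with a, b, r_{i−1}, omitting repetitions. These points lie outside Y_{i−1}. Continue either with r_i, p_i or with p_i, r_i.

The factor for e in Lemma 3.2(ii) is the same in both orders. The factor for f changes from V(c′|S) to V(c′|S∪x). Since w_i has nearest color, x ∈ C(c′,S). Lemma 3.3(ii) now gives (4).

*The case b ∈ w_i.* Choose p ∈ w_i separated from b by f, and put Q = {a,b,p}. No block of Π′ contains Q, by Lemma 4.2(i) and the priority of rule (A). Let m be the number of colors of Π′ that tie a pair in Q.

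Call an order of Q *admissible* if the step is triple or b is not last. When Q is placed first in an admissible order, its second and third points are the pivots. Their color sets S and S′ are disjoint, and |S| + |S′| = m.

Suppose first that κ is the identity. If c̃ ≠ c, then (3) and Lemma 3.2(ii) give

V(c|S)V(c|S′) ≡ V(c̃|S)V(c̃|S′).

For m > 0 this contradicts Lemma 3.3(i). If m = 0, we are under rule (C). A large merged block then occurs in only one color, which identifies the step. If all merged blocks are single points, choose l ∉ Q tied to a point of Q. Take an admissible order that does not begin with that point, and insert l in second place. The color sets of the pivots are now disjoint and not both empty, so Lemma 3.3(i) applies again.

Suppose finally that κ is not the identity, so that Π′ has at most two colors. A large merged block has a unique color x in Π′, and the rival merges it in color κx ≠ x. By (3) the rival is then a recoloring. We may thus assume that all merged blocks are single points.

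We find an ordering with |S| + |S′| odd. For m = 1 we already have one. Otherwise let x and y be the colors of Π′, ignoring y if there is only one. For l ∉ Q, let Q_x and Q_y be the sets of points of Q tied to l in these colors. Since Π′ is connected and not doubled, some l has Q_x ≠ Q_y.

Some proper final segment of an admissible order contains exactly one of the nonempty sets among Q_x and Q_y. To see this, take a minimal nonempty one. If it is {b}, enlarge it to a suitable one of {a,b} and {b,p}. Inserting l just before this segment raises |S| + |S′| by exactly one, so one of the two orderings has an odd total.

Let c₁ be the step color whose pivot has a one-element color set, say {x}. If the other pivot has the empty set, then Lemma 3.3(ii) and (3) give (4). This covers m ≤ 1.

Otherwise m = 2 and, with c₂ the other step color,

V(c₁|x)V(c₂|x,y) ≡ V(c̃₁|y)V(c̃₂|x,y).

No subtree on the right contains y, so x lies between c₁ and y. Likewise y lies between c̃₁ and x. Thus x lies strictly between c₁ and c̃₁.

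If some admissible order has color sets ∅ and {x,y}, then Lemma 3.3(i) and (3) force c̃₁ = c₁, a contradiction. Such an order exists unless the step is not triple and the tied pairs are {a,b} and {b,p}. In that case rule (B) was used, i = 1, and {c₁,c̃₁} = {c,c′}. But x has a large block at b and lies between c and c′. This contradicts the choice made in (B).

**Step 4: conclusion.** Append the character of our step to χ′. Its outline is nonempty, so by Step 3 the new word χ is confined to K, and its chains end in recolorings of Π.

Every such chain that ends in Π passes through Π′. The one exception is doubled Π, where the recolored step also occurs and contributes equally. Lemma 3.4 gives σ_χ(γ) ≠ 0. ∎

## 5 Main Result and Its Consequences

**Theorem 5.1.** Let G be a connected graph on d ≥ 2 vertices, and let h be a rank statistic of n observations. Suppose that Eh = 0 under every finite normal scale mixture in 𝒫(G). Then Eh = 0 under every symmetric law, and in particular under every transelliptical law.

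*Proof.* Let T be a spanning tree of G. Among the combinations of monomials that have the same mean as h under all symmetric laws, choose one of least degree D. Average it over all relabelings of the points.

Under the mixture Σ_i t_i N(0, Θ⁻¹/μ_i), its mean is a homogeneous polynomial in t₁, …, t_n that vanishes identically. The coefficient of t₁⋯t_n gives Σ c_E m_E ≡ 0.

Monomials with an odd component have mean zero under symmetric laws, so we discard them. In particular D is even. Suppose that D > 0. By Lemma 3.1, the part g of degree D has σ(g) = 0.

For |K| ≥ 4, let 𝒱(K) be the sum of the spaces L(Π) over one state from each recoloring class with component K. For doubled states, keep only the tensors invariant under recoloring. For |K| = 3, let 𝒱(K) be the space of invariant elements in Lemma 4.3(ii). Using (1), recolorings and moves of two-point components, we can regard g as an element of

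⊕ 𝒱(K₁) ⊗ ⋯ ⊗ 𝒱(K_s) ⊗ ℝ[z].

The sum is over families of disjoint sets with at least three points each. These operations preserve the symbol. They change the mean under symmetric laws only by terms of lower degree.

Suppose that this element is nonzero. Let 2ℓ be the least z-degree that occurs in it, and fix a family K₁, …, K_s for which it occurs. Project σ(g) onto the words formed by a word confined to each of K₁, …, K_s in turn, followed by ℓ arbitrary characters.

A contributing monomial has at least D − 2ℓ arcs in components with three or more points. By minimality of ℓ it has exactly that many, and those components are K₁, …, K_s. The projection is therefore a tensor product of maps that are injective by Proposition 4.1, Lemma 4.3(ii) and Lemma 4.1. So σ(g) ≠ 0, a contradiction.

Hence the element is zero, and g can be replaced by terms of lower degree. This contradicts the choice of D. Thus D = 0, so Eh is constant on symmetric laws, and the constant is zero. ∎

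**Remark 5.1.** Connectivity is necessary, since Kendall's tau between two components of G has mean zero on 𝒫(G). The class of symmetric laws cannot be enlarged either. The distributions of the ranks for all n determine the copula, so a failure of either symmetry is detected by the difference between some rank statistic and its reflection.

We can now answer the question of Section 1.

**Corollary 5.1 (no exact edge test).** Let d ≥ 3 and j ≠ k. Let φ be a possibly randomized rank test with Eφ = α under every transelliptical law with Θ_jk = 0. Then Eφ = α under every transelliptical law. The same conclusion holds for every unbiased level-α rank test of Θ_jk = 0.

*Proof.* The complete graph with the edge jk removed is connected, so Theorem 5.1 applies to φ − α. An unbiased test has Eφ = α on the null hypothesis, by continuity of Eφ in Σ. ∎

In particular, a rank-based confidence set for a latent partial correlation with coverage exactly 1 − α contains zero with probability 1 − α, whatever the true value. Similarly, an exact rank test of fit for a connected model 𝒫(G) has power α against every symmetric law.

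**Remark 5.2.** The unknown radial variable alone is no obstacle. Take d − 1 centered elliptical observations, and consider the two minors obtained by deleting column j or column k. Their signs are unaffected by positive rescaling of the rows, so the rows may be taken to be Gaussian. Conditioning on the other columns shows that the product of the signs has mean ±(2/π) arcsin Γ_jk, where Γ_jk is the partial correlation. Disjoint groups of observations thus give an exact and consistent randomized binomial test when the transformations are known.

The theorem also supports the choice of Kendall's tau in [14]. Let ψ be the centered conditional mean of sign(X_j − X′_j) sign(X_k − X′_k) given X, where X′ is an independent copy of X. Put ζ = Eψ².

**Corollary 5.2 (optimality of Kendall's tau).** Let h be a rank statistic of columns j and k alone that is unbiased for τ_jk over the transelliptical family. Then, at every transelliptical law,

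Var h ≥ 4ζ/n ≥ Var τ̂_jk − 2/(n(n−1)).

*Proof.* By Theorem 5.1 with d = 2, h is unbiased under all symmetric bivariate laws. Let P be the latent law of the pair. The function ψ is bounded and invariant under both reflections, so (1 + tψ)P is symmetric for small t. Differentiating Eh = τ_jk at t = 0 gives Cov(h, Σ_i ψ(Xⁱ)) = 2ζ, and the Cauchy–Schwarz inequality gives the first bound. The second follows from Var τ̂_jk = [4(n−2)ζ + 2(1 − τ_jk²)]/(n(n−1)). ∎

## 6 Discussion and Comparison with Related Work

The closest earlier results concern single coefficients: Kendall's tau is free of the radial variable [12, 14], and Spearman's rho is not [11]. Theorem 5.1 treats all rank statistics at once, in any dimension and under any connected graphical constraint. For unrestricted bivariate copulas, [7] determine the number of independent permutation pattern densities.

The existence of exact, or similar, tests in the presence of nuisance parameters is a classical subject [13]. The impossibility result of [16] concerns conditional independence over all continuous laws, where no valid test has power above its level. Here the null hypothesis is far smaller and asymptotically valid tests exist [3], yet exactness still removes all power. Corollary 5.2 uses the tilting argument of [10]. There, unbiasedness over a nonparametric class is assumed, whereas here it follows from unbiasedness over normal scale mixtures.

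Writing orthant probabilities as iterated integrals goes back to Schläfli's formula and to [1], within the theory of [4]. The symbol is a form of the iterated Dehn invariant [8]. The new ingredient is the injectivity proved in Section 4.

Our results do not restrict conservative or asymptotic tests, or tests that use more than ranks. The proof varies the radial law in an essential way, so it leaves open whether the nonparanormal family alone admits a nontrivial exact edge test.
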